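# The Price of Convexity in Learning to Defer: A Dichotomy for Realizable $\mathcal H$-Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to defer asks for a router that sends each input to a predictor or to one of several experts. The known surrogate losses that are realizable $\mathcal H$-consistent for this problem are either non-convex or confined to special cost structures. We determine when convexity is affordable, allowing an arbitrary parameterization, feature map and decoder.

Our main result is a structure theorem for families of convex losses. After each example is mixed with a fixed finite set of anchor examples, all the examples of a realizable sample containing the anchors can be minimized simultaneously. This converts any consistent convex surrogate for linear routers into a linear separator with one more dimension.

Combined with a recent sign-rank bound of Bun and Juvekar, the theorem gives a dichotomy for linear routers on $\mathbb R^d$ with $K$ actions. Either the costs reduce to ordinary multi-class classification and $K(d+1)$ parameters suffice, or every consistent convex surrogate needs $2^{\Omega(d)}$ parameters. The second case includes single-stage deferral with one expert and two-stage deferral with three. The lower bound survives any fixed number of feature-learning steps. Under Massart noise of any positive rate, no finite number of parameters suffices, even for two experts and threshold routers on the line.

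## 1. Introduction

A deferral system is trained by minimizing a surrogate for the cost of its routing decisions. One would like the surrogate to be convex, so that it can be minimized reliably. One would also like it to be *realizable $\mathcal H$-consistent*: if the hypothesis set $\mathcal H$ contains a router of zero cost, then minimizing the surrogate should produce a router of zero cost. For linear multi-class classification, the logistic loss has both properties.

For deferral, the two properties have mostly been obtained separately. Mozannar and Sontag (2020) and Verma and Nalisnick (2022) gave convex Bayes-consistent losses. Mozannar et al. (2023) showed that these losses fail on realizable distributions, and proposed a non-convex replacement. Mao, Mohri and Zhong (2024, 2025) developed families of realizable $\mathcal H$-consistent losses for one and for several experts. Their single-stage losses are also non-convex. Their two-stage guarantees cover convex losses, but only for two experts, or when at most one expert is correct on each example. Are these restrictions necessary?

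It is not enough to rule out convex functions of the router's own scores. Many non-convex problems become convex after lifting to a larger parameter space, followed by a nonlinear decoding step. The minimizer of a convex risk can also store moments and quantiles of the data for the decoder to use. Can any such construction, of reasonable size, be consistent? Does it help to learn features first? And what happens when realizability is relaxed to a low-noise assumption?

This paper answers the four questions. The main difficulty is that a consistent surrogate need not have zero optimal risk on realizable distributions. Its minimizer may be a compromise among the examples that changes with their weights. If the optimal risk is assumed to vanish, a separation argument relates the number of parameters to sign-rank. Without that assumption, the available lower bounds are linear in $d$ for a fixed number of actions (Chornomaz, Moran and Waknine, 2024).

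In Section 3 we remove the assumption. We prove the structure theorem (Section 3.1), deduce a sign-rank lower bound for consistent convex surrogates (Section 3.2), and extend it to multi-stage pipelines (Section 3.3).

In Section 4 we classify all cost structures (Section 4.1) and specialize to the single-stage and two-stage scenarios (Section 4.2). We also show that the known non-convex losses have bad stationary points (Section 4.3).

In Section 5 we prove that any positive amount of Massart noise rules out convex surrogates in every finite dimension.

Table 1 summarizes the results. Appendix A discusses related work, and the remaining appendices contain the proofs.

**Table 1.** Parameters needed by a consistent convex surrogate for linear routers on $\mathbb R^d$, with $n_e$ experts and classification-error costs.

| Setting | Parameters | Source |
|---|---|---|
| Two-stage, two experts | $O(d)$ | Mao et al. (2025) |
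| Two-stage, at most one correct expert | $O(n_e d)$ | Mao et al. (2025) |
| Two-stage, three or more experts | $2^{\Omega(d)}$ | Corollary 4.4 |
| Single-stage, one or more experts | $2^{\Omega(d)}$ | Corollary 4.3 |
| Two experts, Massart noise, $d=1$ | no finite number | Theorem 5.1 |

## 2. Preliminaries

**Deferral.** There are $K$ actions. An *example* $z$ has an input $x\in\mathbb R^d$ and a cost vector $c\in[0,1]^K$. It may carry further information, such as a label, which a surrogate is free to use. A *router* is a map $h\colon\mathbb R^d\to[K]$, and its deferral loss on $z$ is $c_{h(x)}$.

In the single-stage scenario, with $n$ labels and $n_e$ experts, $K=n+n_e$. Action $k\le n$ costs $1_{k\ne y}$, and action $n+j$ costs $c_j(x,y)$. In the two-stage scenario the actions are the $n_e$ experts. *Classification-error costs* are $c_j(x,y)=1_{g_j(x)\ne y}$, where $g_j$ is the prediction of expert $j$.

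The *zero set* of $c$ is $Z(c)=\{k:c_k=0\}$. A router is *correct* on $z$ if $h(x)\in Z(c)$. Throughout, $\mathcal H$ is the set of linear routers
$$x\mapsto\operatorname*{argmax}_{k\in[K]}\ \big(\langle w_k,x\rangle+b_k\big),$$
with ties going to the smallest index. A *sample* is a nonempty finite set of examples. It is *realizable* if some $h\in\mathcal H$ is correct on all of it. We consider only finitely supported distributions, which makes the lower bounds stronger.

**Convex surrogates.**

**Definition 2.1.** A *convex surrogate with $m$ parameters* consists of a nonempty convex set $\Theta\subseteq\mathbb R^m$, a convex function $L_z\colon\mathbb R^m\to[0,\infty)$ for each example $z$, and a *decoder* assigning a router $h_\theta$ to each $\theta\in\Theta$.

The dependence of $L_z$ on $z$ is arbitrary. So is the decoder, and $h_\theta$ need not be linear. The definition includes convex losses of scores that are linear in any fixed features, convex regularizers, norm constraints and semidefinite lifts. We write
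$$\mathcal E_D(\theta)=\mathbb E_{z\sim D}[L_z(\theta)],\qquad \mathcal E_D^*=\inf_{\theta\in\Theta}\mathcal E_D(\theta).$$

**Definition 2.2.** Let $\mathcal S$ be a family of samples. A surrogate is *consistent on $\mathcal S$* if, for every distribution $D$ supported inside a member of $\mathcal S$, there is $\delta>0$ such that
$$\theta\in\Theta,\quad\mathcal E_D(\theta)<\mathcal E_D^*+\delta\quad\Longrightarrow\quad h_\theta\text{ is correct on }\operatorname{supp}D.$$
It is *realizable $\mathcal H$-consistent* if it is consistent on the family of all realizable samples.

We use near-minimizers because the infimum need not be attained, as with the logistic loss on separable data. The property follows from any bound on the deferral risk of the form $\Gamma(\mathcal E_D(\theta)-\mathcal E_D^*)$ with $\Gamma(0)=\Gamma(0^+)=0$.

**Sign-rank.** The sign-rank $\operatorname{sr}(M)$ of a finite $\pm1$ matrix $M$ is the least rank of a real matrix whose entries have the strict signs prescribed by $M$.

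A *$k$-dimensional wedge matrix* has finitely many rows $w=(w_1,w_2)$ and columns $\xi=(\xi_1,\xi_2)$ in $\mathbb R^k\times\mathbb R^k$, with all products $\langle w_j,\xi_j\rangle$ nonzero. Its entry is $+1$ exactly when both products are positive. Let $\rho(k)$ be the supremum of the sign-ranks of these matrices.

**Theorem 2.3** (Bun and Juvekar, 2026). *For every sufficiently large $t$ there is a sign matrix $A$ with $\operatorname{sr}(A)=\Theta(t)$ and $\operatorname{sr}(A\wedge A)=2^{\Theta(t)}$. Here $A\wedge A$ is the conjunction of two copies of $A$ on disjoint inputs.*

If $\operatorname{sr}(A)\le k$, then $A\wedge A$ is a $k$-dimensional wedge matrix. Hence $\rho(k)\ge2^{\Omega(k)}$.

## 3. The Structure of Consistent Convex Surrogates

### 3.1. Anchoring

The following theorem concerns convex functions alone. It assumes neither smoothness nor the existence of minimizers.

**Theorem 3.1** (Anchoring). *Let $\Theta$ and $(L_z)$ be as in Definition 2.1, and let $\mathcal S$ be any nonempty family of samples. There is a sample $S_0\in\mathcal S$ with the following property. To every example $z$ in*
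$$Z_0=\bigcup\{S\in\mathcal S:S\supseteq S_0\}$$
*one can assign a number $v_z$ and a distribution $D_z$ with support exactly $S_0\cup\{z\}$ such that:*

1. *For every $z\in Z_0$, we have $\mathcal E_{D_z}^*=\mathbb E_{z'\sim D_z}[v_{z'}]$.*
2. *For every $S\in\mathcal S$ containing $S_0$, there is a sequence $\theta_k\in\Theta$ with $L_z(\theta_k)\to v_z$ for all $z\in S$.*

We call the members of $S_0$ *anchors*. Neither $v_z$ nor $D_z$ depends on $S$. The sequence in part 2 minimizes all the risks $\mathcal E_{D_z}$, $z\in S$, at once. So the convex loss
$$\widetilde L_z=\mathcal E_{D_z}-\mathcal E_{D_z}^*,$$
which is nonnegative on $\Theta$, has zero optimal risk on every member of $\mathcal S$ that contains the anchors.

The proof is in Appendix B. At a minimum of a convex risk, the subgradients of the examples balance each other. We choose the anchors so that this balance requires as many dimensions as possible. New examples of small weight then contribute no new direction, and their pull can be cancelled by reweighting the anchors. An exact-penalty argument shows that this can be done while the losses of the anchors stay fixed.

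### 3.2. A Sign-Rank Lower Bound

Two samples $E^+,E^-$ *conflict* if all their examples have the same input and no action has zero cost on all of $E^+\cup E^-$.

**Definition 3.2.** Let $M$ be a finite sign matrix. A nonempty family $\mathcal S$ is *$M$-rich* if, for every $S_0\in\mathcal S$, there are conflicting pairs $(E_j^+,E_j^-)$, one for each column $j$, such that
$$S_0\cup\bigcup_jE_j^{M_{ij}}\in\mathcal S\qquad\text{for every row }i.$$

In other words, no finite set of observations removes the pattern $M$ from the remaining hypotheses.

**Theorem 3.3.** *If a convex surrogate with $m$ parameters is consistent on an $M$-rich family, then $m\ge\operatorname{sr}(M)-1$.*

The proof is in Appendix C.1. When $\Theta$ is compact, it needs only that exact minimizers be correct.

### 3.3. Preliminary Training Stages

A router is often fitted on top of a predictor or representation trained on the same distribution. To model this, define a *convex pipeline* to have a fixed finite number of preliminary stages and one final stage.

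- Each preliminary stage outputs the minimizer of a convex risk as in Definition 2.1, over a closed convex set of any finite dimension. The minimizer must exist and be unique for each distribution under consideration.
- The final stage is a convex surrogate with at most $m$ parameters.
- The losses and parameter sets of each stage, and the final decoder, may depend arbitrarily on earlier outputs.

Consistency is defined as in Definition 2.2, with every stage run on the same distribution.

Computing an expectation $\mathbb E_D[\varphi(z)]$ is a preliminary stage, with loss $\|\theta-\varphi(z)\|^2$. Pipelines therefore include any fixed number of full-batch gradient or Newton steps on any network, with any smooth loss, convex or not.

**Theorem 3.4.** *Suppose that a convex pipeline with at most $m$ final parameters is consistent on a nonempty family $\mathcal S$. Then there are $S^*\in\mathcal S$ and a single convex surrogate with at most $m$ parameters that is consistent on $\{S\in\mathcal S:S\supseteq S^*\}$.*

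The proof is in Appendix C.2. The subfamily is $M$-rich whenever $\mathcal S$ is. Thus Theorem 3.3 holds for pipelines, however many parameters the preliminary stages have.

## 4. A Dichotomy for Multiple-Expert Deferral

### 4.1. General Costs

Fix a finite set $\mathcal C$ of possible cost vectors, and let the examples range over $\mathbb R^d\times\mathcal C$.

**Definition 4.1.** The set $\mathcal C$ is *label-like* if there is a nonempty $A\subseteq[K]$ such that every nonempty zero set $Z(c)$, $c\in\mathcal C$, either contains $A$ or is a singleton inside $A$.

With label-like costs, a realizable example either names one action of $A$ or accepts all of them.

**Theorem 4.2** (Dichotomy). *Let $d\ge4$.*

1. *If $\mathcal C$ is label-like, there is a realizable $\mathcal H$-consistent convex surrogate with at most $K(d+1)$ parameters.*
2. *Otherwise, every realizable $\mathcal H$-consistent convex surrogate has*
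$$m\ \ge\ \rho(\lfloor d/2\rfloor-1)-1\ \ge\ 2^{\Omega(d)}$$
*parameters. The same bound holds for the final stage of every realizable $\mathcal H$-consistent convex pipeline.*

The proof is in Appendix D.1. The constant in the exponent is absolute. Part 1 uses the ordinary logistic loss on $A$. So whenever that loss does not apply, no convex construction of subexponential size can replace it.

### 4.2. Single-Stage and Two-Stage Scenarios

In the single-stage scenario, let every expert always predict label 2. Examples with labels 1 and 2 then have the zero sets $\{1\}$ and $\{2,n+1,\dots,n+n_e\}$. These costs are not label-like.

**Corollary 4.3.** *For single-stage deferral with classification-error costs, $n\ge2$ and $n_e\ge1$, every realizable $\mathcal H$-consistent convex surrogate needs $2^{\Omega(d)}$ parameters.*

In the two-stage scenario, let expert 1 always predict label 1 and the others label 2. The zero sets are $\{1\}$ and $\{2,\dots,n_e\}$.

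**Corollary 4.4.** *For two-stage deferral with classification-error costs and $n_e\ge3$, every realizable $\mathcal H$-consistent convex surrogate needs $2^{\Omega(d)}$ parameters.*

Both bounds hold even if the surrogate is designed for these particular experts.

By contrast, costs are always label-like when $K=2$ or when at most one action has zero cost: take $A=[K]$. These are the two cases in Theorems 4.1 and 4.3 of Mao et al. (2025). Theorem 4.2 shows that they are the only affordable cases, up to discarding actions and examples that impose no constraint.

### 4.3. Non-Convex Surrogates

Giving up convexity moves the difficulty into the optimization. Take two labels and one expert that always predicts label 2. Let $p_\theta(x)\in(0,1)$ be the softmax probability of action 1. The single-stage loss of Mao et al. (2025) equals $\Psi(p_\theta(x))$ if $y=1$, and $\Psi(1-p_\theta(x))$ if $y=2$. The next observation follows directly from the definition of sign-rank.

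**Proposition 4.5.** *Let $d\ge4$, and let $\Psi$ be twice differentiable on $(0,1)$ with $\Psi'<0\le\Psi''$. Consider any model for which $p_\theta(x)$ is twice differentiable in $\theta\in\mathbb R^m$, where $\binom{m+2}{2}<\rho(\lfloor d/2\rfloor-1)$. For every $\theta$ there is a realizable distribution on which $h_\theta$ has positive deferral risk, while the surrogate risk has zero gradient and positive semidefinite Hessian at $\theta$. For $\Psi(u)=1-u$, the deferral risk can be taken to be $1/2$.*

The proof is in Appendix D.2.

## 5. Impossibility under Low-Noise Assumptions

Low-noise assumptions lie between the realizable case and arbitrary distributions. The improved bounds that Mao et al. (2025) obtain under them contain the minimizability gap of the surrogate. This additive term need not vanish when the surrogate is minimized. We show that no convex surrogate can dispense with such a term, even in the simplest label-like problem.

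Take two experts, inputs $x\in\mathbb R$, and cost vectors $c^+=(0,1)$ and $c^-=(1,0)$. A distribution is *$\eta$-Massart* if there is a threshold $b$, different from all inputs in the support, such that
$$\Pr\big[c=c^{\operatorname{sign}(x-b)}\mid x\big]\ge1-\eta$$
at each of these inputs. For $\eta<1/2$, the Bayes router is a threshold, and the conditional costs of the two experts differ by at least $1-2\eta$.

**Theorem 5.1.** *Fix $\eta\in(0,1/2)$ and any convex surrogate or convex pipeline with finitely many parameters. There are an $\eta$-Massart distribution and a minimizing sequence for the final surrogate risk along which the excess deferral risk is bounded away from zero.*

The proof is in Appendix E, and it does not use Theorem 2.3. For $\eta=0$, the logistic loss with two parameters is consistent. The number of parameters needed thus jumps from finite to infinite at zero noise.

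## 6. Future Work

The lower bounds concern consistency, that is, reaching the optimal deferral risk in the limit. The hard distributions may have atoms of very small mass and inputs of very high precision. The results do not exclude convex methods with a fixed positive error. They are also not running-time lower bounds for arbitrary learning algorithms, and we do not resolve whether linear routers with three actions can be learned improperly in polynomial time.

It would be interesting to extend Theorem 3.1 to randomized surrogates, to data-dependent hard constraints, and to preliminary stages with non-unique minimizers.

## 7. Conclusion

For linear routers, a consistent convex surrogate is subject to the same dimension bound as a linear separator, whatever its decoder and whatever fixed amount of training precedes it. As a result, convexity and realizable $\mathcal H$-consistency are compatible at subexponential size exactly when deferral reduces to multi-class classification. Under Massart noise, no finite-dimensional convex surrogate is consistent.

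## Appendix A. Related work

**Deferral.** Realizable $\mathcal H$-consistency is due to Long and Servedio (2013). Zhang and Agarwal (2020) showed that changing the class of scoring functions can restore it, which is one reason to allow arbitrary parameterizations here. Mao et al. (2023) studied two-stage surrogates for several experts. More recent designs include those of Montreuil et al. (2026) and Liu et al. (2026). The connection between linear deferral and intersections of two halfspaces appears in Mozannar et al. (2023). Their hardness result concerns finding a *linear* classifier and rejector, and does not cover unrestricted decoders.

**Dimension of convex surrogates.** The closest work is that of Chornomaz et al. (2024), who study reductions from classification to convex optimization with arbitrary decoders. They show that reductions with zero optimal risk can be replaced by halfspaces in one more dimension. The last step of our proof of Theorem 3.3 is a finite form of that separation argument. For general reductions they prove bounds in terms of the VC and dual VC dimensions. Those bounds also cover approximate guarantees, which ours do not.

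Reweightings that keep the subgradients balanced preserve a minimizer. This fact underlies the lower bounds of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021), and Lemma B.1 is its dual form. What is new here is the extremal choice of anchors and the simultaneous minimization that it yields.

**Sign-rank.** Ben-David et al. (2002) used sign-rank to study the limits of linear embeddings. For intersections of two halfspaces, Sherstov (2009) proved lower bounds for polynomial features, and Bun et al. (2019) proved a quasi-polynomial bound for arbitrary features. The exponential bound that we use is due to Bun and Juvekar (2026).

**Noise.** Long and Servedio (2010) and Diakonikolas et al. (2019) showed that convex functions of the margin can fail under random and Massart noise. Theorem 5.1 allows arbitrary convex losses, lifts and decoders.

## Appendix B. Anchoring: proof of Theorem 3.1

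### B.1. Multipliers

Translate the parameters so that $0\in\Theta$. To absorb the constraint, add to every sample one *dummy example*, whose loss is $0$ on $\Theta$ and $+\infty$ elsewhere. For a sample $S$ and weights $w\in\mathbb R_{>0}^S$, put
$$\Phi(w)=\inf_{\theta\in\mathbb R^m}\sum_{z\in S}w_zL_z(\theta).$$
The weight of the dummy has no effect. The function $\Phi$ is finite, nonnegative and concave, so it is continuous on the open orthant.

Let $L_z^*(g)=\sup_\theta\{\langle g,\theta\rangle-L_z(\theta)\}$. We use the following form of Fenchel duality (Rockafellar, 1970, Theorem 16.4). If finitely many proper convex functions have a common point in the relative interiors of their domains, then the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained. Only the dummy loss takes infinite values, so this gives
$$\Phi(w)=\max\Big\{-\sum_zw_zL_z^*(g_z)\ :\ \sum_zw_zg_z=0\Big\}.\tag{1}$$
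Call a maximizer $(g_z)_{z\in S}$ a *multiplier* for $w$. Let $r(w)\le m$ be the **smallest** dimension of $\operatorname{span}\{g_z\}$ among all multipliers for $w$.

**Lemma B.1.** *Let $g$ be a multiplier for $w\in\mathbb R_{>0}^S$. Let $w'$ be positive weights on a subset of $S$ containing the dummy, with $\sum_zw'_zg_z=0$. Then every minimizing sequence for $w$ is minimizing for $w'$.*

*Proof.* The slacks $s_z(\theta)=L_z(\theta)+L_z^*(g_z)-\langle g_z,\theta\rangle$ are nonnegative. By (1),
$$\sum_zw_zs_z(\theta)=\sum_zw_zL_z(\theta)-\Phi(w).$$
So every slack tends to zero along a minimizing sequence for $w$. Since $\sum_zw'_zg_z=0$, the function $\sum_zw'_zL_z$ differs by a constant from the nonnegative function $\sum_zw'_zs_z$. The sequence therefore minimizes it. ∎

For disjoint sets $S_0$ and $N$, let $(u,\varepsilon)$ denote the weights equal to $u$ on $S_0$ and to $\varepsilon$ on each element of $N$. The set $N$ may be empty.

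**Lemma B.2.** *Let $S_0$ be a sample and $N$ a finite set of other examples. Suppose that $u^k\to u$ in $\mathbb R_{>0}^{S_0}$, that $\varepsilon_k\downarrow0$, and that $g^k$ is a multiplier for $(u^k,\varepsilon_k)$. Then $\varepsilon_kg_z^k\to0$ for each $z\in N$. Moreover, a subsequence of $(g_i^k)_{i\in S_0}$ converges to a multiplier for $u$.*

*Proof.* Write $w^k=(u^k,\varepsilon_k)$. Let $b(R)$ bound the finitely many non-dummy losses on the ball of radius $R$ about $0$. For those losses,
$$L_z^*(g)\ge R\|g\|-b(R)\qquad(R\ge0).\tag{2}$$
The conjugate of the dummy loss is nonnegative because $0\in\Theta$. By (1),
$$\sum_zw_z^kL_z^*(g_z^k)=-\Phi(w^k)\le0.\tag{3}$$

Taking $R=1$ in (2) shows that $w_z^kg_z^k$ is bounded for every non-dummy $z$. The equation $\sum_zw_z^kg_z^k=0$ gives the same for the dummy. Hence $g_i^k$ is bounded for $i\in S_0$, and we may pass to a subsequence with $g_i^k\to g_i$.

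Next use (2) with $R=0$ on $S_0$ and with an arbitrary $R$ on $N$. By (3),
$$R\,\varepsilon_k\sum_{z\in N}\|g_z^k\|\le b(0)\sum_iu_i^k+\varepsilon_k|N|\,b(R).$$
Letting $k\to\infty$ and then $R\to\infty$ gives $\varepsilon_kg_z^k\to0$. In particular, $\sum_iu_ig_i=0$.

Finally, the losses are nonnegative, so $\Phi(w^k)\ge\Phi(u^k)$. Thus (2) and (3) give
$$\sum_{i\in S_0}u_i^kL_i^*(g_i^k)\le-\Phi(u^k)+\varepsilon_k|N|\,b(0).$$
Conjugates are lower semicontinuous and $\Phi$ is continuous, so $\sum_iu_iL_i^*(g_i)\le-\Phi(u)$. By (1), $g$ is a multiplier for $u$. ∎

### B.2. Choice of the anchors

Choose $S_0\in\mathcal S$ and $\pi\in\mathbb R_{>0}^{S_0}$ to **maximize** $r(\pi)$ over all members of $\mathcal S$ and all positive weights. This is possible because $r$ is an integer between $0$ and $m$. Call the maximum $r^*$.

We have $r(u)=r^*$ for all $u$ near $\pi$. Otherwise, Lemma B.2 with $N=\emptyset$ would give a multiplier for $\pi$ whose span has dimension less than $r^*$. Fix $\tau>0$ such that, throughout the closed ball of radius $2\tau$ about $\pi$, the weights are positive and $r=r^*$. Let $B$ be the closed ball of radius $\tau$ about $\pi$.

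**Lemma B.3.** *Let $S\in\mathcal S$ contain $S_0$, and put $N=S\setminus S_0$. There is $\varepsilon>0$ with the following property. For every $u\in B$, there are a multiplier $g$ for $(u,\varepsilon)$ and weights $u'\in\mathbb R_{>0}^{S_0}$ such that*
$$\|u'-u\|<\tau,\qquad\sum_{i\in S_0}u_i'g_i=0,\qquad g_z\in\operatorname{span}\{g_i:i\in S_0\}\ \text{ for all }z\in N.$$

*Proof.* Suppose not. Then the conclusion fails for some $\varepsilon_k\downarrow0$ and $u^k\in B$, and we may assume that $u^k\to u\in B$. By maximality of $r^*$, there are multipliers $g^k$ for $(u^k,\varepsilon_k)$ whose spans $V_k$ have dimension at most $r^*$.

Pass to the subsequence given by Lemma B.2. Its limit is a multiplier for $u$, so it contains $r^*$ linearly independent vectors, with indices $I\subseteq S_0$. For large $k$, the vectors $(g_i^k)_{i\in I}$ are independent and therefore form a basis of $V_k$. In particular, they span every $g_z^k$.

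These bases converge to an independent family, so their coordinate maps are uniformly bounded. Since $\varepsilon_kg_z^k\to0$, we obtain
$$\varepsilon_k\sum_{z\in N}g_z^k=\sum_{i\in I}t_i^kg_i^k\qquad\text{with }t^k\to0.$$
If $r^*=0$, both sides are zero. Extend $t^k$ by zero outside $I$. Then $u'=u^k+t^k$ satisfies the conclusion for large $k$, a contradiction. ∎

### B.3. Proof of Theorem 3.1

For a sample $S$, let $U_S$ be the closure of
$$\{a\in\mathbb R^S:\ a_z\ge L_z(\theta)\text{ for all }z\in S,\text{ for some }\theta\in\Theta\}.$$
This is a nonempty closed convex subset of the nonnegative orthant. For positive weights $w$, we have $\Phi(w)=\min_{a\in U_S}\langle w,a\rangle$. Fix a minimizer $\ell$ of $\langle\pi,\cdot\rangle$ on $U_{S_0}$. Then
$$\langle\pi,\ell\rangle=\Phi(\pi),\qquad\langle u,\ell\rangle\ge\Phi(u)\quad\text{for all }u\in\mathbb R_{>0}^{S_0}.\tag{4}$$

Fix $S\in\mathcal S$ containing $S_0$, and take $N$ and $\varepsilon$ from Lemma B.3. For $a\in\mathbb R^S$, write $a^0$ for its restriction to $S_0$.

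**Step 1: a penalized problem.** The function
$$F(a)=\langle\pi,a^0\rangle+\tau\|a^0-\ell\|+\varepsilon\sum_{z\in N}a_z$$
is finite and convex, and it is coercive on the orthant. Let $a$ minimize it on $U_S$, and put $\Delta=a^0-\ell$.

By the first-order optimality condition, $a$ also minimizes over $U_S$ the linear function given by some subgradient of $F$ at $a$. This subgradient has the form $(u,\varepsilon)$, where
$$u=\pi+\tau e\in B,\qquad\|e\|\le1,\qquad\langle e,\Delta\rangle=\|\Delta\|.$$

Since $a\in U_S$, there are $\theta_k\in\Theta$ with $\limsup_kL_z(\theta_k)\le a_z$ for all $z\in S$. The $(u,\varepsilon)$-weighted sum of these losses is at least $\Phi(u,\varepsilon)=\langle(u,\varepsilon),a\rangle$, and all the weights are positive. Hence $L_z(\theta_k)\to a_z$ for every $z\in S$, and $(\theta_k)$ is minimizing for $(u,\varepsilon)$.

**Step 2: the anchor losses equal $\ell$.** Take $g$ and $u'$ from Lemma B.3 for this $u$. By Lemma B.1, $(\theta_k)$ is minimizing for the weights $u'$ on $S_0$. Together with (4), this gives
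$$\langle u',a^0\rangle=\Phi(u')\le\langle u',\ell\rangle,\qquad\langle\pi,a^0\rangle\ge\Phi(\pi)=\langle\pi,\ell\rangle.$$
Subtracting,
$$0\ge\langle u'-\pi,\Delta\rangle=\tau\|\Delta\|+\langle u'-u,\Delta\rangle\ge(\tau-\|u'-u\|)\,\|\Delta\|.$$
Since $\|u'-u\|<\tau$, we conclude that $\Delta=0$.

**Step 3: one example at a time.** Fix $z\in N$ and write $g_z=\sum_{i\in S_0}t_ig_i$. For small $\alpha>0$, give weight $u_i'-\alpha t_i$ to each $i\in S_0$ and weight $\alpha$ to $z$. These weights $w^z$ are positive, and the corresponding weighted sum of the vectors of $g$ is zero. By Lemma B.1, $(\theta_k)$ is minimizing for them. Therefore
$$\Phi(w^z)=\sum_{i\in S_0}w_i^z\ell_i+\alpha a_z.\tag{5}$$

**Step 4: independence of $S$.** Suppose that $z\in N$ also belongs to another $S'\in\mathcal S$ containing $S_0$. Let $a'$ be the vector constructed for $S'$. Along the sequence for $S'$, the anchor losses tend to the same vector $\ell$. Evaluating the $w^z$-weighted loss along that sequence and using (5) gives $a_z'\ge a_z$. By symmetry, $a_z'=a_z$.

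For $z\in Z_0\setminus S_0$, let $v_z$ be this common value. Choose one of the weight vectors $w^z$, drop the dummy, and normalize to obtain $D_z$. For $z\in S_0$, put $v_z=\ell_z$, and obtain $D_z$ from $\pi$ in the same way. Part 1 of the theorem follows from (4) and (5). Part 2 follows from Steps 1 and 2. ∎

## Appendix C. Consequences of anchoring: proofs

### C.1. Proof of Theorem 3.3

Apply Theorem 3.1. Each $D_z$ is supported inside a member of $\mathcal S$. By consistency, there is $\delta_z>0$ such that $h_\theta$ is correct on $z$ for every $\theta$ in the convex set
$$C_z=\{\theta\in\Theta:\mathcal E_{D_z}(\theta)<\mathcal E_{D_z}^*+\delta_z\}.$$
If $S\in\mathcal S$ contains $S_0$, then the sequence in Theorem 3.1(2) eventually lies in $\bigcap_{z\in S}C_z$. So this intersection is nonempty.

Take the conflicting pairs $(E_j^+,E_j^-)$ that $M$-richness provides for $S_0$. For each row $i$, choose a parameter $\theta^{(i)}$ that lies in $C_z$ for all $z\in\bigcup_jE_j^{M_{ij}}$.

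Fix a column $j$, and consider the polytopes
$$P_j^\pm=\operatorname{conv}\{\theta^{(i)}:M_{ij}=\pm1\}.$$
By convexity, every $\theta\in P_j^\pm$ decodes to a router that is correct on $E_j^\pm$. No router is correct on both samples, so the polytopes are disjoint. Hence some affine function $f_j$ is positive on $P_j^+$ and negative on $P_j^-$. If one of the polytopes is empty, take $f_j$ constant.

The matrix $(f_j(\theta^{(i)}))_{ij}$ has the signs of $M$ and rank at most $m+1$. ∎

If $\Theta$ is compact, one may instead let $C_z$ be the set of minimizers of $\mathcal E_{D_z}$, and use a limit point of the sequence in Theorem 3.1(2).

### C.2. Proof of Theorem 3.4

We use induction on the number of preliminary stages. If there are none, any $S^*\in\mathcal S$ will do. Otherwise, apply Theorem 3.1 to the losses of the first stage. Fix $z_0\in S_0$, and let $\theta^0$ be the unique first-stage minimizer for $D_{z_0}$.

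A continuous convex function with a unique minimizer on a closed convex subset of a Euclidean space has bounded sublevel sets there. All its minimizing sequences therefore converge to that minimizer. Each sequence in Theorem 3.1(2) is minimizing for $D_{z_0}$, so it converges to $\theta^0$. Hence $L_z(\theta^0)=v_z$ for all $z\in Z_0$. By Theorem 3.1(1), $\theta^0$ minimizes every $\mathcal E_{D_z}$, and so it minimizes the risk of every mixture of the $D_z$.

Now form a shorter pipeline. Fix the first output to be $\theta^0$, and replace every later loss $L'_z$ by $\mathbb E_{z'\sim D_z}[L'_{z'}]$. The new losses are convex.

Let $\mu$ be supported in some $S\in\mathcal S$ with $S\supseteq S_0$, and put $D=\sum_z\mu(z)D_z$. Then
$$\operatorname{supp}\mu\subseteq\operatorname{supp}D\subseteq S.$$
On $D$, the original pipeline first outputs $\theta^0$. After that, it faces exactly the risks that the shorter pipeline faces on $\mu$. So the shorter pipeline has unique preliminary minimizers and is consistent on $\{S\in\mathcal S:S\supseteq S_0\}$. The induction hypothesis, applied to this family, completes the proof. ∎

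## Appendix D. Multiple-expert deferral: proofs

### D.1. Proof of Theorem 4.2

**Label-like costs.** Let $\theta$ describe affine scores $f_k$ for $k\in A$, and decode by the largest score. If $Z(c)=\{j\}\subseteq A$, put
$$L_z(\theta)=\log\sum_{k\in A}e^{f_k(x)-f_j(x)}.$$
Otherwise put $L_z=0$.

On a realizable distribution, a mistake can occur only on an example of the first kind, where it forces $L_z\ge\log2$. So the deferral risk is at most $\mathcal E_D(\theta)/\log2$.

Now take a linear router that is correct on the support, and subtract $\epsilon k$ from its $k$th score. For small $\epsilon>0$, its choices on the finite support are unchanged and become strict. Restricting the scores to $A$ and scaling them up shows that $\mathcal E_D^*=0$. This proves part 1.

**A pair of disjoint zero sets.** Suppose that $\mathcal C$ is not label-like. We claim that there are a nonempty $\mathcal C^+\subseteq\mathcal C$ and $c^-\in\mathcal C$ such that
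$$P=\bigcap_{c\in\mathcal C^+}Z(c)\ne\emptyset,\qquad Q=Z(c^-),\qquad|Q|\ge2,\qquad P\cap Q=\emptyset.$$

Suppose not. Then every zero set of size at least two meets every nonempty intersection of zero sets. Let $I$ be the intersection of all zero sets of size at least two, with $I=[K]$ if there are none. Intersecting these sets one at a time shows that $I\ne\emptyset$. Also, $I$ contains every singleton zero set. Then $A=I$ satisfies Definition 4.1, a contradiction.

**A rich family.** Choose $a\in P$ and distinct $b_1,b_2\in Q$. Put $k=\lfloor d/2\rfloor-1$. Write inputs as $x=(\xi_1,\xi_2,t_1,t_2)$ with $\xi_j\in\mathbb R^k$, ignoring one coordinate if $d$ is odd. For $w=(w_1,w_2)$, let
$$u_j^w(x)=t_j+\langle w_j,\xi_j\rangle\qquad(j=1,2).$$
Let $h^w$ give score $0$ to $a$, score $-u_j^w$ to $b_j$, and score $-1$ to every other action. Where $u_1^wu_2^w\ne0$, this router chooses $a$ if both values are positive, and one of $b_1,b_2$ otherwise.

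Define the conflicting samples
$$E^+(x)=\{(x,c):c\in\mathcal C^+\},\qquad E^-(x)=\{(x,c^-)\}.$$
Call an example at $x$ *compatible with $w$* if $u_1^w(x)u_2^w(x)\ne0$, and the example lies in $E^+(x)$ when both values are positive and in $E^-(x)$ otherwise. Let $\mathcal S$ consist of the samples whose examples are all compatible with a single $w$. Each is realized by $h^w$.

Let $M$ be any $k$-dimensional wedge matrix, and let $S_0\in\mathcal S$ be compatible with $w^0$. To a column $\xi$ assign the input
$$x_\xi=\big(\xi_1,\ \xi_2,\ -\langle w_1^0,\xi_1\rangle,\ -\langle w_2^0,\xi_2\rangle\big).$$
For a row $w$ and sufficiently small $\epsilon>0$, the sample $S_0$ remains compatible with $w^0+\epsilon w$. Moreover,
$$u_j^{w^0+\epsilon w}(x_\xi)=\epsilon\langle w_j,\xi_j\rangle.$$
Thus $S_0\cup\bigcup_\xi E^{M_{w\xi}}(x_\xi)\in\mathcal S$, and $\mathcal S$ is $M$-rich.

Theorems 3.3 and 3.4 give $m\ge\operatorname{sr}(M)-1$. Taking the supremum over $M$ and applying Theorem 2.3 proves part 2. ∎

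### D.2. Proof of Proposition 4.5

Fix $\theta$. Let $\sigma(x)=1$ if $h_\theta(x)=1$, and $\sigma(x)=-1$ otherwise. The feature map
$$\varphi(x)=\big(\sigma(x),\ \nabla_\theta p_\theta(x),\ \nabla_\theta^2p_\theta(x)\big)$$
takes values in a space of dimension $\binom{m+2}{2}$. Choose a $(\lfloor d/2\rfloor-1)$-dimensional wedge matrix of larger sign-rank, and place its columns at the inputs $(\xi_1,\xi_2,0,0)$. Some row $(s_x)$ is then not strictly linearly separable in the features $\varphi$. By Gordan's alternative, there is a probability vector $\lambda$ with
$$\sum_x\lambda_xs_x\varphi(x)=0.\tag{6}$$

Give $x$ label 1 if $s_x=1$, and label 2 otherwise. The zero sets are $\{1\}$ and $\{2,3\}$, so these examples are realizable, as in Appendix D.1. Put $q_x=p_\theta(x)$ in the first case and $q_x=1-p_\theta(x)$ in the second. Give $x$ weight $w_x=\lambda_x/|\Psi'(q_x)|$.

Up to normalization, the gradient of the risk is $-\sum_x\lambda_xs_x\nabla p_\theta(x)$, which vanishes by (6). The Hessian is
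$$\sum_xw_x\Psi''(q_x)\,\nabla p_\theta(x)\nabla p_\theta(x)^\top-\sum_x\lambda_xs_x\nabla^2p_\theta(x).$$
The first term is positive semidefinite, and the second vanishes by (6).

The router errs exactly when $\sigma(x)\ne s_x$. By the first coordinate of (6), these inputs have $\lambda$-mass $1/2$, so they have positive weight. For $\Psi(u)=1-u$ we have $w=\lambda$. ∎

## Appendix E. Low noise: proof of Theorem 5.1

Suppose that the conclusion fails. Supports are finite, so this means that for every $\eta$-Massart distribution, all sufficiently good near-minimizers make the Bayes decision at every input in the support.

**Reduction to Definition 2.2.** Introduce new examples $(x,s,\nu)$, with $s\in\{+,-\}$ and $\nu\in\{0,\eta\}$. Give such an example the cost vector $c^s$ and, in every stage, the loss
$$L_{(x,s,\nu)}=(1-\nu)L_{(x,c^s)}+\nu L_{(x,c^{-s})}.$$
Let $\mathcal S$ consist of the samples for which there is a threshold $b$ with $s(x-b)>0$ on all their examples. A distribution on such a sample induces an $\eta$-Massart distribution with the same inputs and the same surrogate risks. Hence the new surrogate or pipeline is consistent on $\mathcal S$.

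By Theorem 3.4, some single convex surrogate with $m<\infty$ parameters is consistent on $\{S\in\mathcal S:S\supseteq S^*\}$. We will need one more fact about it, obtained from the construction in Appendix C.2. Let $\widehat L$ be the original final-stage loss, with the preliminary outputs fixed as in that construction. Then the new loss of $z$ is an average of the losses $\widehat L_{z'}$ over $z'\in S^*\cup\{z\}$, with positive weight on $z$.

Apply Theorem 3.1 to the new surrogate, obtaining $S_0\supseteq S^*$. Each resulting risk $\mathcal E_{D_z}$ is a positive multiple of $\widehat L_z$ plus a nonnegative combination of the losses $\widehat L_i$, $i\in S_0$. Write
$$G_z=\mathcal E_{D_z}-\mathcal E_{D_z}^*.$$
These functions are convex and nonnegative on $\Theta$. They have two further properties:

- If $G_z(\theta_k)\to0$, then $h_{\theta_k}$ is eventually correct on $z$.
- For each $S\in\mathcal S$ containing $S_0$, some sequence drives all the $G_z$, $z\in S$, to zero.

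**A chain of thresholds.** The thresholds compatible with $S_0$ form a nonempty open interval. Choose $b_1<\dots<b_J$ in it, with $J=m+2$. Choose $x_i\in(b_{i-1},b_i)$ for $2\le i\le J$. Put
$$S_j=S_0\cup\{(x_i,\operatorname{sign}(x_i-b_j),\nu):2\le i\le J,\ \nu\in\{0,\eta\}\}.$$
Let $(\theta_k^j)_k$ drive all the $G_z$, $z\in S_j$, to zero. Along each of these sequences, the losses $\widehat L_z$, $z\in S_j$, are bounded. Since $\eta>0$, both $\widehat L_{(x_i,c^+)}$ and $\widehat L_{(x_i,c^-)}$ are bounded along all $J$ sequences, for every $i$.

For each $k$, the $m+2$ points $\theta_k^1,\dots,\theta_k^J$ are affinely dependent. Choose $\gamma_k\in\mathbb R^J$ with
$$\sum_j\gamma_{k,j}=0,\qquad\sum_j\gamma_{k,j}\theta_k^j=0,\qquad\|\gamma_k\|_1=2.$$
Pass to a subsequence with $\gamma_k\to\gamma$. Let $i$ be the largest index with $\gamma_i\ne0$. Then $i\ge2$, and after a change of sign we may assume $\gamma_i>0$. The positive and negative parts of $\gamma_k$ give two convex combinations with the same value:
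$$\bar\theta_k=\sum_j\gamma_{k,j}^+\theta_k^j=\sum_j\gamma_{k,j}^-\theta_k^j\in\Theta.$$
In the limit, the second combination uses only indices $j<i$. The first uses indices $j<i$ and, with weight $\gamma_i$, the index $i$.

**Jensen gaps.** Put $x=x_i$. It has sign $+$ in $S_j$ for $j<i$, and sign $-$ for $j\ge i$. For a convex function $f$, define the nonnegative gap
$$\operatorname{gap}_k(f)=\sum_j\gamma_{k,j}^-f(\theta_k^j)-f(\bar\theta_k).$$

The function $G_{(x,+,\eta)}$ is nonnegative, tends to zero along the sequences with $j<i$, and is bounded along the others. So its gap tends to zero. The same holds for $G_z$ with $z\in S_0$. Up to constants, these functions are nonnegative combinations of the convex losses
$$\widehat L_{(x,c^+)},\qquad\widehat L_{(x,c^-)},\qquad\widehat L_z\ \ (z\in S_0),$$
and each of these losses appears in one of them with positive weight. Hence each of the losses has a gap tending to zero, and so does
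$$G:=G_{(x,-,0)}.$$

The same argument applies to any convex combinations of $\theta_k^1,\dots,\theta_k^J$ whose weights on the indices $j\ge i$ tend to zero. Along all such combinations, $G$ is asymptotically affine.

Pass to a further subsequence so that $G(\theta_k^j)\to a_j$ for every $j$. Then $a_j=0$ for $j\ge i$. For $j<i$ we have $a_j>0$, since otherwise $h_{\theta_k^j}$ would eventually be correct on both $(x,+,0)$ and $(x,-,0)$.

**Making the limits equal.** We now arrange that $a_j$ has the same value $a>0$ for all $j<i$. For this it suffices that the limit of $\widehat L_z$ along $(\theta_k^j)_k$, for $z\in S_j$, not depend on $j$. Indeed, the limits for $(x,+,0)$ and $(x,+,\eta)$ determine that of $\widehat L_{(x,c^-)}$, and together with the limits on $S_0$ they determine that of $G$.

Choose the sequences as in Theorem 3.1(2), so that each new loss has a limit independent of $j$. It remains to express $\widehat L_z$ as a fixed linear combination of the new losses indexed by $S^*\cup\{z\}$. Each round of Appendix C.2 replaces the losses by their $D_z$-averages. For $z$ outside the current anchors, this is invertible once the anchor losses are known, because $D_z(z)>0$. On the anchors it need not be invertible.

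To handle this, let $V\subseteq\mathbb R^{S^*}$ be the set of limit vectors $(\lim_k\widehat L_z(\theta_k^j))_{z\in S^*}$, passing to a subsequence so that these exist. Then $a_j$, for $j<i$, is a fixed affine function of the $j$th vector in $V$. We therefore lengthen the chain to
$$J=m+|S^*|+2,$$
and choose $\gamma_k$ to be an affine dependence among the extended points
$$\Big(\theta_k^j,\ \big(\widehat L_z(\theta_k^j)\big)_{z\in S^*}\Big)\in\mathbb R^{m+|S^*|}.$$
All the preceding steps are unchanged. The two convex combinations now also give the same average to each $\widehat L_z$, $z\in S^*$. We can thus work directly with the following averages, in place of equal values $a_j$.

**The contradiction.** For a function $f$ that converges along all $J$ sequences, write
$$[f]^\pm=\sum_j\gamma_j^\pm\lim_kf(\theta_k^j).$$
By the choice of $\gamma$, we have $[\widehat L_z]^+=[\widehat L_z]^-$ for $z\in S^*$. For $z\in S_0\setminus S^*$, the new loss has the same limit along every sequence, so the equality holds for all $z\in S_0$.

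Put $f_\pm=\widehat L_{(x,c^\pm)}$. Their Jensen gaps for the second combination tend to zero. Applying convexity to the first combination gives
$$[f_\pm]^+\ge\lim_kf_\pm(\bar\theta_k)=[f_\pm]^-.$$
Put $d_\pm=[f_\pm]^+-[f_\pm]^-\ge0$.

We show that $d_-<0$. The new losses of the three examples $(x,+,0)$, $(x,+,\eta)$ and $(x,-,0)$, after division by the weight of the example itself, have the form
$$F_0=f_++R_0,\qquad F_\eta=(1-\eta)f_++\eta f_-+R_\eta,\qquad F_-=f_-+R_-,$$
where each $R$ is a linear combination of the losses $\widehat L_z$, $z\in S^*$. Hence
$$F_\eta-(1-\eta)F_0-\eta F_-=R\tag{7}$$
for another such combination $R$.

Let $v_0,v_\eta,v_-$ be the corresponding values from Theorem 3.1, rescaled in the same way. By Theorem 3.1(1), the limits of $F_0,F_\eta,F_-$ along every one of the $J$ sequences are at least $v_0,v_\eta,v_-$ respectively.

We claim that $R$ has the same limit along all $J$ sequences, provided that the anchoring is carried out with enough reweightings of $S^*$ available. To make this precise, write $R=\sum_{z\in S^*}t_z\widehat L_z$. By Appendix C.2, the three weightings that define $F_0,F_\eta,F_-$ all produce the fixed preliminary outputs. Adding the fixed weighting of $S^*$ to each of them preserves this. For a single surrogate there are no preliminary stages, so we may take $R_0=R_\eta=R_-=0$, and the claim is immediate.

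For a pipeline we avoid the claim by choosing the weightings so that $R=0$. We check that this is possible in one round of Appendix C.2. The first-stage point $\theta^0$ is optimal for the weightings attached to $(x,+,0)$ and $(x,-,0)$. It is therefore optimal for their combination with coefficients $1-\eta$ and $\eta$, when each is scaled to give weight one to its own example. For every input $x$ at which both signs remain possible, use this combination as the weighting attached to $(x,+,\eta)$. Treat $(x,-,\eta)$ symmetrically.

With this choice, the loss of each noisy example at such an input remains a positive combination of the losses of the two clean examples. Its weighting has the same risk as a positive weighting of that noisy example and the anchors, so consistency is preserved. By induction over the rounds, (7) holds with $R=0$.

We can now finish with the new losses alone. Along every sequence with $j<i$, we have $F_0\to v_0$ and $F_\eta\to v_\eta$. By (7),
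$$F_-\to a:=\frac{v_\eta-(1-\eta)v_0}{\eta},$$
and $a>v_-$ because $a_j>0$. Along the sequence with $j=i$, we have $F_-\to v_-$. The second convex combination gives $\limsup_kF_0(\bar\theta_k)\le v_0$. The first gives
$$\limsup_kF_-(\bar\theta_k)\le a-\gamma_i(a-v_-)<a.$$
Consequently $\limsup_kF_\eta(\bar\theta_k)<v_\eta$. By convexity, the new loss of each anchor $z\in S_0$ has limit superior at most $v_z$ along $\bar\theta_k$. The risk of $D_{(x,+,\eta)}$ at $\bar\theta_k$ therefore eventually falls below its infimum, as given by Theorem 3.1(1). This is a contradiction. ∎
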